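# A Short Proof for Bayesian Quadratic Network Game Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with quadratic utilities play a repeated game on a network and learn about an unknown state from the actions of their neighbors. For myopic agents with Gaussian private signals and a flat prior, Eksin, Molavi, Ribeiro, and Jadbabaie showed that linear Bayesian Nash equilibria, when they exist, are computed by a matrix recursion. This paper gives a short, self-contained proof of their theorem. The estimation error and the covariance matrix of the recursion are multiplied by the same matrix at every stage, and this shows directly that the error is independent of the agent's whole history. No filtering theorem or Gaussian conditioning formula is used. The same argument covers redundant observations, and vector states whose noise is correlated across coordinates.

## I. Introduction

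A firm setting its output, or a robot choosing its heading in a team, has to guess both the state of its environment and the decisions of its peers. When such a game is repeated on a network, the actions of neighbors carry information about both. Each agent's beliefs then depend on earlier equilibrium strategies, and these in turn depend on earlier beliefs.

Eksin, Molavi, Ribeiro, and Jadbabaie [1] resolved this interplay for quadratic utilities and Gaussian signals. Their main result [1, Theorem 1] assumes that linear equilibria exist. It states that the equilibrium coefficients solve linear systems whose entries follow an explicit recursion. The proof updates the beliefs on the state and on the signals stage by stage, quoting the sequential linear minimum mean square error (LMMSE) theorem [2, Ch. 12]. It also computes three initial covariances separately.

Without payoff externalities, Gaussian learning on networks was analyzed in [3] and [4], and the latter already tracks estimates as linear combinations of private signals. Existence of equilibria in one-stage quadratic games is studied in [5]–[7]. Later work on related dynamic games quotes the Kalman filter [8], or derives its gains by expanding an error covariance and minimizing the trace [9]. The filter itself can be derived through precision matrices [10], least squares [11], or successive orthogonal projections [12].

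This paper proves the theorem of [1] without any of these derivations. Since the unknowns are static and actions are observed exactly, the recursion can be verified directly. The key is to read its matrix $M_t$ as the *cross* covariance between the current error and the unknowns, which evolves linearly. Once $M_t$ annihilates an observation it does so forever, so the error is uncorrelated with the entire history. One conditioning on that history then replaces the chain of posterior updates. We also treat the state as the signal of a noiseless agent $0$, which removes all separate calculations for it.

The ingredients are classical. Orthogonality of the error to the data is the principle behind [12], the closest antecedent of our argument. Cross covariances with the initial state are familiar from fixed-point smoothing [13, Ch. 7], and pseudoinverse gains are standard for noiseless data; see, e.g., [14]. The final substitution into the best response equations is that of [1]. Our contribution is the shortcut that these ingredients allow.

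Section II describes the game and its equilibria. Section III verifies the recursion (Lemma 1) and deduces the main theorem (Theorem 1). Section IV reads off the filter that agents run locally, and Section V treats vector states (Theorem 2).

**Notation.** The $i$th standard basis vector of $\mathbb R^N$ is $\mathbf e_i$, the all-one vector is $\mathbf 1$, and $\bar{\mathbf e}_i:=\mathbf 1-\mathbf e_i$. The Moore–Penrose pseudoinverse of $S$ is $S^\dagger$. It satisfies $SS^\dagger S=S$, is symmetric when $S$ is, and equals $S^{-1}$ when $S$ is invertible. Cross covariance is written $\operatorname{Cov}(\cdot,\cdot)$, and $\otimes$ is the Kronecker product.

## II. Gaussian Quadratic Games

The agents $V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected graph. Agent $i$ has a set $n(i)$ of $d(i)$ neighbors and receives the signal

$$x_i=\theta+\epsilon_i, \tag{1}$$

where the $\epsilon_i$ are independent centered Gaussians with variances $c_i>0$. (Remark 4 covers zero variances.) The vectors $\mathbf x$, $\boldsymbol\epsilon$, and $\mathbf c$ collect these quantities. The prior on $\theta\in\mathbb R$ is flat. This means that under agent $i$'s initial belief $\mathbf P_{i,0}$, the signal $x_i$ is a constant, $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\operatorname{diag}(\mathbf c))$, and $\theta=x_i-\epsilon_i$.

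At each stage $t=0,1,\dots$, agent $i$ chooses an action $a_i(t)\in\mathbb R$. The stage utility is

$$u_i=-\tfrac12a_i^2+\sum_{j\ne i}\beta_{ij}a_ia_j+\delta a_i\theta. \tag{2}$$

The agent then sees the vector $\mathbf a_{n(i)}(t)$ of its neighbors' actions. Its history is $h_{i,t}=\{x_i,\ \mathbf a_{n(i)}(s),\ s<t\}$, and its strategy $\sigma_{i,t}$ maps $h_{i,t}$ to $a_i(t)$. The graph, the parameters, and the strategies are common knowledge. The belief $\mathbf P_{i,t}$ is $\mathbf P_{i,0}$ conditioned on $h_{i,t}$, and $\mathbf E_{i,t}$ is the corresponding expectation.

### A. Bayesian Nash equilibria

In a Bayesian Nash equilibrium (BNE), every action maximizes the conditional expectation of the current utility. Since (2) is a strictly concave quadratic in $a_i$, the condition at stage $t$ is that

$$a_i(t)=\sum_{j\ne i}\beta_{ij}\mathbf E_{i,t}[a_j(t)]+\delta\,\mathbf E_{i,t}[\theta] \tag{3}$$

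for every agent and every possible history.

**Remark 1.** The prior is implicit in [1], whose Appendix A computes with the belief $\mathbf P_{i,0}$ above. It is explicit in [4]. Each $\mathbf P_{i,0}$ is an ordinary probability distribution, so no improper measure enters our proofs.

## III. Propagation of Estimation Errors

We consider linear strategies

$$\sigma_{i,t}(h_{i,t})=\mathbf v_{i,t}^T\mathbf E_{i,t}[\mathbf x] \tag{4}$$

with deterministic coefficients $\mathbf v_{i,t}\in\mathbb R^N$. The recursion of [1] turns these coefficients into a sequence of matrices, to which we attach no probabilistic meaning yet.

Let $H_{i,t}^T$ have the rows $\mathbf v_{j,t}^TL_{j,t}$ for $j\in n(i)$. Omit the indices $i$ and $t$, and mark values at stage $t+1$ with a prime. With $S:=H^TM_{\mathbf{xx}}H$ and $M_{\mathbf x\theta}:=M_{\theta\mathbf x}^T$, the recursion is

$$K_{\mathbf x}=M_{\mathbf{xx}}HS^\dagger,\qquad K_\theta=M_{\theta\mathbf x}HS^\dagger, \tag{5}$$

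$$L'=L+K_{\mathbf x}H^T(I-L),\qquad \mathbf k'^T=\mathbf k^T+K_\theta H^T(I-L), \tag{6}$$

$$\begin{aligned}
M_{\mathbf{xx}}'&=M_{\mathbf{xx}}-K_{\mathbf x}H^TM_{\mathbf{xx}},\\
M_{\theta\mathbf x}'&=M_{\theta\mathbf x}-K_\theta H^TM_{\mathbf{xx}},\\
M_{\theta\theta}'&=M_{\theta\theta}-K_\theta H^TM_{\mathbf x\theta}.
\end{aligned} \tag{7}$$

For agent $i$, the values at $t=0$ are

$$L=\mathbf 1\mathbf e_i^T,\qquad \mathbf k=\mathbf e_i, \tag{8}$$

$$M_{\mathbf{xx}}=\operatorname{diag}(\bar{\mathbf e}_i)\operatorname{diag}(\mathbf c)+c_i\bar{\mathbf e}_i\bar{\mathbf e}_i^T,\qquad M_{\theta\mathbf x}=c_i\bar{\mathbf e}_i^T,\qquad M_{\theta\theta}=c_i. \tag{9}$$

These are equations (22), (23), (25)–(29), (34), and (35) of [1]. We have written $S^\dagger$ for $S^{-1}$ (see Remark 2) and removed a misprinted transpose from [1, (28)].

Now regard $\theta$ as the signal of an agent $0$ with $\epsilon_0=0$ and $c_0=0$. For a fixed agent $i$, stack the quantities of stage $t$ as

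$$\mathbf z=\begin{bmatrix}\theta\\ \mathbf x\end{bmatrix},\quad
\hat{\mathbf z}_t=\begin{bmatrix}\mathbf k^T\mathbf x\\ L\mathbf x\end{bmatrix},\quad
M_t=\begin{bmatrix}M_{\theta\theta}&M_{\theta\mathbf x}\\ M_{\mathbf x\theta}&M_{\mathbf{xx}}\end{bmatrix},\quad
K_t=\begin{bmatrix}K_\theta\\ K_{\mathbf x}\end{bmatrix},\quad
J_t=\begin{bmatrix}\mathbf 0&H^T\end{bmatrix}.$$

Then $M_t$ is symmetric, $S_t=J_tM_tJ_t^T$, $K_t=M_tJ_t^TS_t^\dagger$, and $\hat{\mathbf z}_0=\mathbf 1x_i$. The five updates in (6) and (7) are the blocks of

$$\hat{\mathbf z}_{t+1}=\hat{\mathbf z}_t+K_t(J_t\mathbf z-J_t\hat{\mathbf z}_t),\qquad M_{t+1}=(I-K_tJ_t)M_t. \tag{10}$$

The following lemma identifies $\hat{\mathbf z}_t$ and $M_t$. It rests on the fact that uncorrelated jointly Gaussian vectors are independent.

**Lemma 1.** *Fix $i$ and $t$, and suppose that $\mathbf a_{n(i)}(s)=H_{i,s}^T\mathbf x$ for all $s<t$. Then $\mathbf z\sim\mathcal N(\hat{\mathbf z}_t,M_t)$ under $\mathbf P_{i,t}$.*

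*Proof.* Work under $\mathbf P_{i,0}$ and put $\mathbf r_s:=\mathbf z-\hat{\mathbf z}_s$. All random vectors below are affine in $\boldsymbol\epsilon$, hence jointly Gaussian.

The entries of $\mathbf r_0$ are $\epsilon_j-\epsilon_i$ for $0\le j\le N$. Entry $i$ is zero. Every other entry $j$ has variance $c_j+c_i$, and two distinct such entries have covariance $c_i$. These are the values in (9). As $\hat{\mathbf z}_0$ is constant, $\operatorname{Cov}(\mathbf r_0,\mathbf z)=M_0$.

By (10), $\mathbf r_{s+1}=(I-K_sJ_s)\mathbf r_s$, which is also the recursion for $M_s$. Therefore $\mathbf r_t$ is centered and

$$\operatorname{Cov}(\mathbf r_t,\mathbf z)=M_t. \tag{11}$$

For $s<t$, the definition of the gain gives

$$M_{s+1}J_s^T=M_sJ_s^T(I-S_s^\dagger S_s)=\mathbf 0. \tag{12}$$

The last equality is immediate if $S_s$ is invertible. Otherwise, by induction on $t$, we may assume that $M_s$ is a covariance matrix. Then $J_sM_sJ_s^T\mathbf u=\mathbf 0$ implies $M_sJ_s^T\mathbf u=\mathbf 0$, and this applies to each column $\mathbf u$ of $I-S_s^\dagger S_s$.

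Since $M_t$ is obtained from $M_{s+1}$ by multiplications on the left, (11) and (12) yield

$$\operatorname{Cov}(\mathbf r_t,J_s\mathbf z)=M_tJ_s^T=\mathbf 0\qquad\text{for all }s<t. \tag{13}$$

The vectors $J_s\mathbf z=\mathbf a_{n(i)}(s)$ and the constant $x_i$ make up the history $h_{i,t}$. Thus $\mathbf r_t$ is independent of $h_{i,t}$, whereas $\hat{\mathbf z}_t$ is a function of $h_{i,t}$ by (10). Given the history, $\mathbf z=\hat{\mathbf z}_t+\mathbf r_t$ is therefore Gaussian with mean $\hat{\mathbf z}_t$ and covariance $\operatorname{Cov}(\mathbf r_t,\mathbf z-\hat{\mathbf z}_t)=\operatorname{Cov}(\mathbf r_t,\mathbf z)=M_t$. ∎

Substituting these beliefs into (3) gives the main theorem of [1], which we state together with its converse.

**Theorem 1.** *Consider the game of Section II. Fix $t\ge0$, suppose that linear strategies (4) are played at all stages $s<t$, and generate the matrices (5)–(9) from their coefficients.*

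*(a) Each belief $\mathbf P_{i,t}$ on $(\theta,\mathbf x)$ is Gaussian, with covariance blocks given by (7) and (9) and with means*

$$\mathbf E_{i,t}[\mathbf x]=L_{i,t}\mathbf x,\qquad \mathbf E_{i,t}[\theta]=\mathbf k_{i,t}^T\mathbf x.$$

*(b) The linear strategies with coefficients $\mathbf v_{i,t}$ satisfy the equilibrium condition at stage $t$ if and only if*

$$L_{i,t}^T\mathbf v_{i,t}-\sum_{j\ne i}\beta_{ij}L_{i,t}^TL_{j,t}^T\mathbf v_{j,t}=\delta\,\mathbf k_{i,t}\qquad\text{for all }i\in V. \tag{14}$$

*In particular, if a BNE with linear strategies at all stages exists, its coefficients solve (14) at every stage. Conversely, any sequence of coefficients that solves (14) at every stage defines a BNE.*

*Proof.* The substitution is carried out in Appendix A. ∎

The equations (14) are the block rows of the system $L_t\mathbf v_t=\delta\mathbf k_t$ in [1, (14)–(15)]. The remarks below concern the scope of the theorem and are not used in its proof.

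**Remark 2.** A statement for all $t$ has to allow singular $S_t$. By (10) and (12), the kernel of $M_{t+1}$ contains both the kernel of $M_t$ and the range of $J_t^T$. Whenever $S_t$ is invertible, the rank of $M_t$ thus drops by at least $d(i)$. Since $M_0$ has rank at most $N$, the ordinary inverse exists at no more than $N/d(i)$ stages.

**Remark 3.** We do not assume that (14) has a unique solution. In fact each $L_{i,0}$ has rank one, so at $t=0$ the system has rank at most $N$ in $N^2$ unknowns, contrary to the full rank claim in [1, Remark 3]. Solutions with the same vectors $L_{i,t}^T\mathbf v_{i,t}$ produce the same actions. In general agents use a common selection rule, such as the minimum norm rule proposed in that remark.

**Remark 4.** Positive variances are used only to equate coefficients in Appendix A, and that step remains valid if some $c_j$ vanish. The difference of the two sides of (17) is a linear form in $\hat{\mathbf z}_t$. By (10) it equals $\alpha x_i+\sum_{s<t}\mathbf u_s^TJ_s\mathbf r_s$ identically in $\mathbf x$, for a scalar $\alpha$ and vectors $\mathbf u_s$ in the range of $S_s$. Under $\mathbf P_{i,0}$, each $J_s\mathbf r_s$ is centered, has covariance $S_s$, and is independent of $h_{i,s}$, which determines the earlier terms. If the form vanishes on all possible signals, its mean $\alpha x_i$ and its variance $\sum_s\mathbf u_s^TS_s\mathbf u_s$ vanish for every $x_i$. Then $\alpha$ and all $\mathbf u_s$ are zero, so the form vanishes on $\mathbb R^N$.

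## IV. Quadratic Network Game Filter

The local filter of [1, Section IV] needs no further derivation. By Theorem 1, the first equation in (10) reads

$$\mathbf E_{i,t+1}[\mathbf z]=\mathbf E_{i,t}[\mathbf z]+K_t\big(\mathbf a_{n(i)}(t)-H_{i,t}^T\mathbf E_{i,t}[\mathbf x]\big). \tag{15}$$

This involves only agent $i$'s observations and matrices that are common knowledge.

The covariances need not be propagated either. Equations (6) and (8) give $L_{i,t}\mathbf 1=\mathbf 1$ and $\mathbf k_{i,t}^T\mathbf 1=1$ for all $t$, so $\theta$ cancels from the error. Hence

$$\mathbf r_t=R_t\boldsymbol\epsilon\quad\text{and}\quad M_t=R_t\operatorname{diag}(\mathbf c)R_t^T,\qquad\text{where }R_t:=\begin{bmatrix}-\mathbf k_{i,t}^T\\ I-L_{i,t}\end{bmatrix}.$$

This formula can replace (7) and (9).

## V. Vector States and Correlated Noise

Let $\boldsymbol\theta\in\mathbb R^m$ have a flat prior, and let $\mathbf x_i=\boldsymbol\theta+\boldsymbol\epsilon_i$ with independent $\boldsymbol\epsilon_i\sim\mathcal N(\mathbf 0,C_i)$. As in [1], the vector $\mathbf x\in\mathbb R^{Nm}$ lists the first coordinates of all signals, then the second coordinates, and so on. Actions lie in $\mathbb R^m$. Up to terms that do not involve $\mathbf a_i$, the utility is

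$$u_i=-\tfrac12\mathbf a_i^T\mathbf a_i+\sum_{j\ne i}\mathbf a_i^TB_{ij}\mathbf a_j+\mathbf a_i^TD\boldsymbol\theta.$$

Linear strategies take the form $U_{i,t}\mathbf E_{i,t}[\mathbf x]$ with $U_{i,t}\in\mathbb R^{m\times Nm}$. Run (5)–(7) with $U_{i,t}$ in place of $\mathbf v_{i,t}^T$ and a matrix $Q_{i,t}$ in place of $\mathbf k_{i,t}^T$, starting from

$$\begin{gathered}
L=I_m\otimes\mathbf 1\mathbf e_i^T,\qquad Q=I_m\otimes\mathbf e_i^T,\qquad M_{\theta\theta}=C_i,\qquad M_{\theta\mathbf x}=C_i\otimes\bar{\mathbf e}_i^T,\\
M_{\mathbf{xx}}=\sum_{j\ne i}C_j\otimes\mathbf e_j\mathbf e_j^T+C_i\otimes\bar{\mathbf e}_i\bar{\mathbf e}_i^T.
\end{gathered} \tag{16}$$

**Theorem 2.** *In this game, let the $C_j$ be positive definite, and suppose that linear strategies are played at all stages $s<t$. Then each belief $\mathbf P_{i,t}$ on $(\boldsymbol\theta,\mathbf x)$ is Gaussian, with mean $(Q_{i,t}\mathbf x,L_{i,t}\mathbf x)$ and covariance blocks given by (7) and (16). The linear strategies with coefficients $U_{i,t}$ satisfy the equilibrium condition at stage $t$ if and only if*

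$$U_{i,t}L_{i,t}=\sum_{j\ne i}B_{ij}U_{j,t}L_{j,t}L_{i,t}+DQ_{i,t}\qquad\text{for all }i\in V.$$

*Proof.* Appendix B checks the initial values, after which the scalar argument applies. ∎

For diagonal $C_j$ this gives [1, Theorem 2]. Remark 4, applied to each coordinate of the action, extends it to singular $C_j$.

## VI. Conclusion

The recursion of [1] is correct because of two identities, $\operatorname{Cov}(\mathbf r_t,\mathbf z)=M_t$ and $M_tJ_s^T=\mathbf 0$ for $s<t$. Both persist because each update is a multiplication on the left. Under a flat prior, Gaussian signals, and linear play, they determine every agent's belief, and the equilibrium equations follow by substitution. As in [1], the existence of a linear equilibrium is a hypothesis. By Theorem 1 it is equivalent to the existence of a sequence of solutions to (14).

## Appendix A: Proof of Theorem 1

If (a) holds at all stages $s<t$, then $a_j(s)=\mathbf v_{j,s}^TL_{j,s}\mathbf x$ for all $j$ and all $s<t$. This is the hypothesis of Lemma 1, which gives (a) at stage $t$. The hypothesis is empty for $t=0$, so (a) follows by induction.

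By (a), linear strategies at stage $t$ produce the actions $a_j(t)=\mathbf v_{j,t}^TL_{j,t}\mathbf x$, and (3) becomes

$$\mathbf v_{i,t}^TL_{i,t}\mathbf x=\sum_{j\ne i}\beta_{ij}\mathbf v_{j,t}^TL_{j,t}L_{i,t}\mathbf x+\delta\,\mathbf k_{i,t}^T\mathbf x. \tag{17}$$

Every $\mathbf x\in\mathbb R^N$ is possible. Hence (17) holds for all possible histories exactly when the coefficients of $\mathbf x$ agree, which is (14). ∎

## Appendix B: Proof of Theorem 2

Put $\boldsymbol\epsilon_0=\mathbf 0$ and $C_0=\mathbf 0$. Up to the order of its entries, $\mathbf r_0$ consists of the vectors $\boldsymbol\epsilon_j-\boldsymbol\epsilon_i$ for $0\le j\le N$. Vector $i$ is zero. Every other vector $j$ has covariance $C_j+C_i$, and two distinct such vectors have cross covariance $C_i$. These are the values in (16).

The rest of the proof of Lemma 1 does not depend on dimensions. Appendix A then applies with $U_{i,t}$, $Q_{i,t}$, $B_{ij}$, and $D$ in place of $\mathbf v_{i,t}^T$, $\mathbf k_{i,t}^T$, $\beta_{ij}$, and $\delta$. ∎
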